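# On the Complexity of Local Search with Few Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subexponential pivoting algorithms for games, LP-type problems, and Completely Local-Global functions rely on the promise that in every subproblem all local maxima have the same value. We study black-box local search under the weaker promise that they have at most $K$ different values. We give a randomized algorithm that finds a local maximum of such a function on the $d$-cube in expected time $2^{O(\sqrt{d\log 2K})}$.

We prove matching randomized query lower bounds in two settings, where $C$ is an absolute constant. The first is the cube, for $C(d\log^2 d)^{1/3}\le\log K\le d$. The second is the family of $d$-subsets of an $8d$-set, with swaps as moves and subproblems obtained by deleting elements, for $C\log d\le\log K\le d$. For injective functions on the cube and $C\log d\le\log K\le d$, we prove the lower bound $2^{\Omega((d\log^2K)^{1/3})}$. In particular, local search on the cube under this promise is subexponential if and only if $\log K=o(d)$.

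## 1 Introduction

Björklund, Sandberg, and Vorobyov [3] introduced Completely Local-Global (CLG) functions as an abstraction of strategy evaluation in parity and simple stochastic games, and showed how to maximize them in subexponential time. They observed that their analysis needs only one of the CLG axioms: on every substructure, each local maximum is global. They also pointed to the contrast with Aldous's exponential lower bound [1], which holds when this is required of the whole cube alone.

This leaves a basic question: *is local search subexponential because the local optima of subproblems are global, or merely because they are few?* We show that the second condition suffices. Say that a function has *modality* at most $K$ if, on every substructure, its local maxima take at most $K$ values. Our bounds on the randomized query complexity of finding a local maximum are as follows.

| Functions of modality at most $K\le 2^d$ | Range | Bound | Theorem |
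|---|---|---|---|
| on the $d$-cube, or on the $d$-subsets of an $8d$-set | all $K$ | $2^{O(\sqrt{d\log 2K})}$ | 4.2, 4.3 |
| on the $d$-subsets of an $8d$-set | $\log K\ge C\log d$ | $2^{\Omega(\sqrt{d\log K})}$ | 6.1 |
| on the $d$-cube, injective | $\log K\ge C\log d$ | $2^{\Omega((d\log^2K)^{1/3})}$ | 7.1 |
| on the $d$-cube | $\log K\ge C(d\log^2d)^{1/3}$ | $2^{\Omega(\sqrt{d\log K})}$ | 7.3 |

The results relate to earlier work in the following ways.

**A.** Subexponential pivoting is due to Kalai [11] and Matoušek, Sharir, and Welzl [17]. It was extended by Gärtner [6] and carried over to games by Ludwig [15] and in [3, 4]. Recent refinements are due to Hansen and Zwick [7, 8] and Zwick [22]. All these analyses concern $K=1$. They use the fact that a facet which has been optimized and left cannot be entered again, and this fails already for $K=2$.

Our algorithm borrows Kalai's idea of collecting reachable facets and choosing one at random. Its recursion has the shape of the Kalai–Kleitman argument [12], with facet discovery as the goal of a call, as in [7, 8]. We add two ingredients. Progress is charged to pairs consisting of a face and a locally optimal value, and many coordinates are fixed at once. The second keeps the recursion shallow enough to afford a factor $K^{O(1)}$ per level.

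**B.** With no promise, local search on the cube takes $2^{d/2+o(d)}$ queries [1, 21]. At the other end, Matoušek [16] proved a lower bound with a square-root exponent for a particular algorithm. For arbitrary algorithms, Baligács, Disser, and Mosis [2] recently proved that $d^{\Omega(\log d)}$ orientation queries are needed on acyclic unique sink orientations.

Our lower bounds apply to arbitrary algorithms, even ones that see exact values. They show that a polynomial allowance of local optima makes the square-root exponent optimal, up to a factor $\sqrt{\log d}$, for bases with swaps. On the cube, the same allowance forces $2^{\Omega(d^{1/3})}$ queries. For $K=1$ we improve neither the upper nor the lower bounds.

**C.** It is shown in [3] that CLG-functions have short improving paths, unlike problems that are tightly complete for the class PLS of [10]. We obtain a general relation between long paths and local optima. If every improving path from some vertex of the cube to a local maximum has length $2^{\Omega(d)}$, then some subcube has $2^{\Omega(d)}$ local maxima. Other parameters for local search are studied in [5, 13].

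**D.** Our hard instances force the algorithm to traverse a large tree in order. Each level of the tree tolerates more deleted elements, or fixed coordinates, than the level above. Thus a substructure that obstructs the traversal at some level excludes almost all of the tree at earlier levels, and it can obstruct only a few steps.

Several ingredients have earlier sources. Random families of conjunctions appear in Talagrand [20]. Writing information around fixed coordinates is the subject of Kuznetsov and Tsybakov [14]. Placing a fresh instance in a rarely visited subcube is an idea used by Matoušek and Szabó [18]. The argument that a query reveals only one new step is standard in oracle lower bounds; see, e.g., Nemirovski [19].

**Outline.** Section 2 recalls the setting, and Section 3 defines modality. Section 4 presents the algorithm. Section 5 develops tools shared by the lower bounds, which are proved in Section 6 for exchange structures and in Section 7 for hypercubes.

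## 2 Structures and Local-Global Functions

We describe vertices as sets of choices, as is done in the reduction to LP-type problems in [3].

**Notational Conventions.** We write $\log$ for the binary logarithm, $\mathcal H$ for $\{0,1\}^d$, and $hd$ for Hamming distance. The codomain $\mathcal D$ is a partially ordered set. Tuples of integers are ordered lexicographically. □

**Definition 2.1 (Structure)** *A* structure *is a nonempty family $\mathcal P$ of $d$-subsets of an $n$-set $E$, called* vertices, *with a symmetric neighbor relation. A set $G\subseteq E$ determines the* substructure *of all vertices contained in $G$.* □

There are two main examples.

1. In a *hyperstructure*, $E$ is partitioned into $d$ coordinates. A vertex chooses one element from each, and neighbors differ in one coordinate. With two elements per coordinate this is $\mathcal H$, whose nonempty substructures are its $3^d$ subcubes.
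2. In the *exchange structure* $\mathcal J(n,d)$, every $d$-subset is a vertex, and neighbors differ by swapping one element for another.

We consider functions $f:\mathcal P\to\mathcal D$ for which neighbors have comparable values. A vertex $x\subseteq G$ is a *local maximum on $G$* if it has no strictly better neighbor contained in $G$. A vertex is *reachable from $x$ in $G$* if a strictly improving path, possibly of length zero, leads to it from $x$ within that substructure.

The first axiom of CLG-functions says that every local maximum on a substructure is global there. Functions with this property alone are called recursively local-global in [4].

## 3 Functions of Bounded Modality

**Definition 3.1 (Modality)** *The* modality *of $f$ is the maximum, over $G\subseteq E$, of the number of distinct values taken by the local maxima on $G$.* □

Since some local maximum is reachable from every vertex, modality one is exactly the first CLG axiom. For an injective function, modality is the largest number of local maxima on a substructure.

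The notion is stable under errors. If $t$ values of a real-valued CLG-function on $\mathcal H$ are changed arbitrarily, the modality is at most $1+t(d+1)$. Indeed, a new local maximum must be a changed vertex or a neighbor of one.

For $K\ge2$, one cannot hope to find a *global* maximum quickly. Raising the value of one hidden vertex of the function $-\sum_i x_i$ gives modality at most two, and locating that vertex takes $\Omega(2^d)$ queries. Our problem is to find a *local* maximum on $E$.

The algorithm uses only *improvement tests*. Given $x\subseteq G$, such a test returns a better neighbor in $G$, selected by any fixed rule, or reports that there is none. On hyperstructures and exchange structures a test takes $O(n^2)$ comparisons of neighbors. Running times treat comparisons as elementary operations.

For lower bounds, an algorithm may query $f$ at arbitrary vertices. The *query complexity* of a class is the least worst-case expected number of queries of a randomized algorithm that, for every function in the class, returns a local maximum with probability at least $2/3$.

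## 4 Subexponential Randomized Local Search

Let $f$ have modality at most $K$. Put $\kappa=1+\lceil\log K\rceil$ and $\rho=2^\kappa\ge2K$.

Fix a nonempty family $\mathcal R$ of nonempty subsets of $E$, called *cuts*. A cut $R$ is *available* at $(G,x)$ if $R\subseteq G\setminus x$. The *depth* of $G$ is the largest number of pairwise disjoint cuts contained in $G$ whose joint removal leaves at least one vertex.

We assume a procedure Finish$(G,x)$, called only when no cut is available, that returns a local maximum on $G$ reachable from $x$. Both $\mathcal R$ and Finish will be specified later.

A *table* for $(G,x)$ is a list of distinct cuts. Each cut $R$ in it comes with a *witness* $y$, reachable from $x$ in $G$, such that $R$ is available at $(G,y)$.

**Algorithm 1:** Local Search with Random Cuts
**Input:** $G\subseteq E$, a vertex $x\subseteq G$, an integer $j\ge0$
**Output:** A local maximum on $G$ reachable from $x$, or a table of $\rho^j$ cuts

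```
Climb(G, x, j)
(1)  Z ← the empty table
(2)  repeat
(3)    if no cut is available at (G, x), return Finish(G, x)
(4)    if j = 0, return one available cut, with witness x
(5)    A ← Climb(G, x, j − 1)
(6)    if A is a vertex, return A
(7)    merge A into Z; if Z has at least ρ^j cuts, return ρ^j of them
(8)    choose a uniformly random cut R of A, with witness y
(9)    A' ← Climb(G \ R, y, j)
(10)   if A' is a table or a local maximum on G, return A'
(11)   x ← a better neighbor of A' in G
```

A table for $(G\setminus R,y)$ is also a table for $(G,x)$, so correctness follows by induction. The algorithm terminates because recursive calls decrease $j$ or $G$, and every completed round of the loop improves $x$. Neither fact depends on the bound on modality.

We count one unit of *cost* per round, plus the cost of Finish. Apart from its subcalls, a round takes at most one improvement test and bookkeeping polynomial in $n$ and $|\mathcal R|$.

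**Lemma 4.1 (Cost of climbing)** *Let $G$ have depth at most $D$, and let $j$ be the least integer with $\rho^j>|\mathcal R|$. Suppose every call of Finish that can occur has expected cost at most $T_0$, where $T_0\ge1$. Then* Climb$(G,x,j)$ *returns a local maximum at expected cost at most $2T_0(\rho^{D+1}|\mathcal R|)^5$.*

**Proof.** For the analysis, extend the order on the values to a linear order. We first show that any call, with any parameter $j\ge1$, makes at most $4K\rho$ rounds in expectation.

At line (8) there are $a=\rho^{j-1}$ cuts to choose from. Imagine running line (9) independently for all of them before making the choice. Sort the outcomes, putting vertices first, in nondecreasing order of value, and tables last. Call a round *lucky* if it returns before line (8), or if the chosen outcome has rank at least $a/2$. Given the past, a round is lucky with probability at least $1/2$.

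Suppose a lucky round does not return, and replaces $x$ by $x'$. The chosen outcome is a vertex, and so are all outcomes of lower rank. We obtain at least $a/2$ pairs $(R,\lambda)$ such that $R$ is in $Z$, $\lambda$ is the value of a local maximum on $G\setminus R$, and
$$f(x)\le\lambda<f(x').$$
These intervals are disjoint for different rounds, so no pair is obtained twice. After a round that does not return, $Z$ has fewer than $\rho^j$ cuts, and each cut occurs in at most $K$ pairs. Hence fewer than $2K\rho$ lucky rounds fail to return. There are at most $2K\rho$ lucky rounds in all, so the expected number of rounds is at most $4K\rho\le2\rho^2$.

Let $T(D,j)$ be the largest expected cost of a call that can occur with depth at most $D$ and parameter $j$. We claim that
$$T(D,j)\le2T_0\,\rho^{5(D+j)}.$$
If $D=0$ or $j=0$, the call ends at line (3) or (4), and the claim holds. Otherwise, by induction, a round has conditional expected cost at most $6T_0\rho^{5(D+j-1)}$, since $G\setminus R$ has depth at most $D-1$. Multiplying by $2\rho^2$ and using $6\rho^2\le\rho^5$ proves the claim.

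For the value of $j$ in the statement, no table of $\rho^j$ cuts exists, and $\rho^j\le\rho|\mathcal R|$. □

**Theorem 4.2 (Hyperstructures)** *On a hyperstructure $\mathcal P$, a local maximum of a function of modality at most $K$ can be found in expected time*
$$n^{O(1)}\,2^{O(\sqrt{\log|\mathcal P|\cdot\log 2K})}.$$
*On $\mathcal H$ this is $2^{O(\sqrt{d\log2K})}$. The vertex found is reachable from any prescribed initial vertex, and $K$ need not be known.*

**Proof.** Discard coordinates with a single choice. We may assume $N=\log|\mathcal P|\ge1$ and $K\le|\mathcal P|$. Put $g=\sqrt{N\kappa}$.

Partition the coordinates into *blocks*, and call an assignment of choices to a block a *pattern*. A coordinate with at least $2^g$ choices forms a block by itself. Group the others greedily into blocks with between $2^g$ and $4^g$ patterns, leaving at most one block with fewer. There are $D\le N/g+1$ blocks.

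For each block and pattern, take the cut consisting of all choices in that block outside the pattern. Removing it fixes the block, so $E$ has depth at most $D$. Also $|\mathcal R|\le2n4^g$. If a block has not been cut, the cut corresponding to the pattern of $x$ is available. Thus Finish is called only when $G=x$, and it returns $x$.

By Lemma 4.1, the logarithm of the expected cost is
$$O(\kappa(N/g+2)+g+\log n)=O(\sqrt{N\kappa}+\log n).$$
If $K$ is unknown, interleave the runs for $\kappa=1,\dots,n+1$ and stop with the first answer. □

The product structure is not essential.

**Theorem 4.3 (Arbitrary structures)** *On any structure with $n$ elements, a local maximum of a function of modality at most $K$ can be found with $2^{O(\sqrt{n\log2K})}$ expected improvement tests.*

**Proof.** Assume $K\le2^n$. For each power of two $s$ we define a procedure $S_s$ that, for $|G|<d+s$, finds a local maximum on $G$ reachable from a given vertex.

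For $s\le2\kappa$, it follows any improving path. With $i=|G|-d$, there are at most $\binom ni\le2^{O(\sqrt{ni})}\le 2^{O(\sqrt{n\kappa})}$ vertices.

To define $S_{2s}$ for $\kappa<s\le n$, let $g=\lceil\sqrt{s\kappa}\rceil\le s$. Partition $E$ into $\lfloor s/g\rfloor$ parts of size at most $3ng/s$, and let the cuts be the $g$-subsets of the parts. Then $|\mathcal R|\le n(9n/s)^g$, and $G$ has depth at most $2s/g$. Every set of $s$ elements contains a cut. So if no cut is available, then $|G|<d+s$, and $S_s$ can serve as Finish.

By Lemma 4.1, passing from $S_s$ to $S_{2s}$ adds
$$O\bigl(\sqrt{s\kappa}\,\log(9n/s)+\log n\bigr)$$
to the logarithm of the cost bound. The sum over powers of two $s\le n$ is $O(\sqrt{n\kappa})$. □

In Theorem 4.2, every step of the path to the output is made at line (11). This gives the following consequence.

**Corollary 4.4 (Improving paths)** *If $f:\mathcal H\to\mathcal D$ has modality $K$, then from every vertex there is an improving path of length $2^{O(\sqrt{d\log2K})}$ to a local maximum.* □

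## 5 Tools for Lower Bounds

From now on $d$ is sufficiently large. Each construction has an integer parameter $r$ with $2\le r\le\sqrt d$ and a real parameter $U\ge1000\ln d$. Put $B=\lfloor e^{U/10}\rfloor$.

**Definition 5.1 (Skeleton)** *The* skeleton *is the following ordered tree. The root is internal. Every internal node has $B$ children. The last child is a leaf, and the others are internal precisely when their depth is less than $r$. Its nodes are called* positions *and are numbered $0,\dots,L$ in preorder.* □

We have $(B-1)^r\le L\le2B^r$, so $\ln L=\Theta(rU)$. Since last children are leaves, the skeleton has the following property.

**(P)** For $t<L$, the parent of $t+1$ is $t$, the parent of $t$, or the grandparent of $t$.

The *path of $t$* consists of $t$ and its ancestors, excluding the root.

**Lemma 5.2 (One step per query)** *Let random data $\xi_1,\dots,\xi_L$ determine a function $f$ and a* time *$\tau(x)\in\{0,\dots,L\}$ for each vertex. Let $\mathcal E$ be an event of probability at least $9/10$ on which $f$ belongs to a class $\mathcal C$ and all local maxima on $E$ have time $L$. Suppose that for $1\le i<L$:*

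1. *some function $f_i$ determined by $\xi_1,\dots,\xi_{i+1}$ agrees with $f$ on all vertices of time at most $i$;*
2. *every vertex $x$ determined by $\xi_1,\dots,\xi_i$ satisfies $\Pr[\mathcal E,\ \tau(x)>i]\le3d^2Le^{-rU/4}$.*

*Then $\mathcal C$ has query complexity $2^{\Omega(rU)}$.*

**Proof.** Take a deterministic algorithm with at most $L-2$ queries, and count its output as one more query. Run it with the $i$-th query $x_i$ answered by $f_i$. Then $x_i$ is determined by $\xi_1,\dots,\xi_i$. The probability that $\mathcal E$ holds and $\tau(x_i)>i$ for some $i$ is at most
$$3d^2L^2e^{-rU/4}\le12d^2e^{-rU/20}\le1/10.$$
If there is no such $i$, the run coincides with the true run, and its output has time less than $L$. So the success probability conditional on $\mathcal E$ is at most $1/9$. By averaging, the same holds for randomized algorithms with at most $L-2$ queries.

An algorithm with success probability $2/3$ and at most $(L-2)/3$ expected queries would succeed within $L-2$ queries with probability at least $1/3$, a contradiction. □

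The next lemma bounds the number of places where a fixed substructure obstructs the traversal. Its error probability is small enough for a union bound over all substructures.

Consider a branching process started from one individual. Each individual carries data that determine the law of its offspring. Individuals reproduce independently, and each has at most $W\ge1$ offspring. Fix $1\le h\le d$. The individuals of generations $0,h,\dots,rh$ are *nodes*, and the descendants of a node $h$ generations later are its *children*.

The data of a node $u$ determine a real number $\eta(u)$, its *excess*. Put
$$y(u)=\max\{0,\lceil2-\eta(u)\rceil\}.$$
A node may be *bad*. This is determined by its data and the random choices made when it reproduces.

**Lemma 5.3 (Few bad nodes)** *Suppose that for every node $u$:*

1. *each child of $u$ has excess at most $\eta(u)-1$;*
2. *for $u$ itself, and for every individual strictly between $u$ and its children, the conditional expected number of children of $u$ descending from it is at most $e^{Uy(u)}$;*
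3. *if $\eta(u)<-1$, then $u$ is bad with conditional probability at most $2Be^{-4U(\eta(u)+1)^2}$.*

*Then, with probability at least $1-e^{-9d}$, at most $We^{23U}$ nodes are bad.*

**Proof.** Give a node $u$ the weight $e^{-Uy(u)^2}$. Put $w_u=1$ if $y(u)=0$, and $w_u=e^{-U(y(u)+1)^2}$ otherwise. By condition 1, every child of $u$ has weight at most $w_u$.

Give an intermediate individual the weight $w_u$ times the conditional expected number of children descending from it. Since $w_ue^{Uy(u)}\le e^{-Uy(u)^2}$, all weights lie in $[0,1]$. Moreover, the expected total weight of an individual's offspring is at most its own weight.

Let $A=2e^{22U}$. A node is bad with probability at most $A$ times its weight. This is trivial for $y\le4$. For $y\ge5$ it follows from condition 3, since $-\eta-1>y-4$ and $y^2-4(y-4)^2\le21$ for integers $y$.

Fix $\ell\le r$ and stop the process at generation $\ell h$. Add one last generation, in which each bad node leaves one offspring of weight $1/A$ and the other nodes leave none. Expected weight still does not increase.

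Let $X_j$ be the total weight of generation $j$, and let $\lambda_j=1/((j+1)W)$. For $0\le a\le W$ and $0\le\lambda\le1/W$ we have $e^{\lambda a}\le1+\lambda(1+\lambda W)a$. Independence therefore gives
$$\mathbb E\bigl[e^{\lambda_{j+1}X_{j+1}}\mid\text{generation }j\bigr]\le e^{\lambda_{j+1}(1+\lambda_{j+1}W)X_j}\le e^{\lambda_jX_j}.$$
Hence $\mathbb Ee^{\lambda_jX_j}\le e$, and $X_j\le(j+1)W(10d+1)$ except with probability $e^{-10d}$.

Apply this to the last generation and sum over $\ell$. With probability at least $1-e^{-9d}$, the number of bad nodes is at most
$$(r+1)A(rd+2)W(10d+1)\le We^{23U}.\qquad\square$$

We also use standard tail bounds. A binomial variable $X$ with $c$ trials deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/c}$. Also $\Pr[X\ge2a]\le e^{-a/3}$ for $a\ge\mathbb EX$.

By [9, Theorem 4], a convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable. The tail bounds follow from exponential moments, so they hold for hypergeometric variables too. They also hold when each success is further retained by a fair coin, as one sees by applying the comparison to $((1+e^\lambda)/2)^X$.

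## 6 A Matching Lower Bound on Exchange Structures

**Theorem 6.1** *There is a constant $C$ such that, for $C\log d\le\log K\le d$, the integer-valued functions of modality at most $K$ on $\mathcal J(8d,d)$ have query complexity $2^{\Theta(\sqrt{d\log K})}$.*

**Proof.** The upper bound is Theorem 4.3. For the lower bound put $U=d/(20r^2)$, where $r\ge2$ is least with $25U\le\ln K$. Then $U=\Theta(\log K)$ and $rU=\Theta(\sqrt{d\log K})$. The assumptions of Section 5 hold if $C$ is large. Let
$$b=\lfloor d/2\rfloor,\qquad c=\lfloor b/r\rfloor,\qquad\Delta=\frac1{2r},\qquad\theta_\ell=1-\ell\Delta.$$
Note that $b\ge0.4d$ and $c\ge0.4d/r$, so $2b\Delta^2\ge4U$ and $c\Delta\ge4U$.

*Construction.* Independently for each position $t$ of depth $\ell\ge1$, choose a uniform $b$-subset $Z_t\subseteq E$. Then choose $\lceil d^2\theta_\ell^{-c}\rceil$ independent *terms*, each the set of outcomes of $c$ independent uniform draws from $Z_t$. These are the data $\xi_t$. A set *passes* $t$ if it contains a term of $t$.

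Let $\tau(x)$ be the largest $t$ such that $x$ passes every position on the path of $t$. With $Z_{L+1}=\emptyset$, define
$$f(x)=\bigl(\tau(x),\,|x\cap Z_{\tau(x)+1}|\bigr).$$
Here and below, bounded tuples are encoded as integers in an order-preserving way.

A given subset of $Z_t$ of size at least $\theta_\ell b$ fails to pass $t$ with probability at most $e^{-d^2}$. So with probability $1-o(1)$ all such subsets pass, for all $t$. Call this the *covering event*.

*Local maxima.* Let $x$ be a local maximum on $G$, of time $t<L$. We claim that $G$ does not pass $t+1$.

By (P) and the maximality of $t$, the vertex $x$ does not pass $t+1$. If $G$ does, there is an element $e\in(G\cap Z_{t+1})\setminus x$. Choose one term contained in $x$ for each position on the path of $t$. These terms and $x\cap Z_{t+1}$ together have at most $rc+b-1<d$ elements. Swap some other element of $x$ for $e$. Either the time increases, or it stays $t$ and the second component increases. This proves the claim.

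In particular, every local maximum on $E$ has time $L$.

*Modality.* Fix $G$ and put $\gamma=|G|/(8d)$. Apply Lemma 5.3 with $h=1$ and $W=B$. The nodes are the positions whose entire path is passed by $G$. A node of depth $\ell-1$ has excess $\eta=(\theta_\ell-\gamma)/\Delta$. It is bad if one of its children $t$ in the skeleton has $|G\cap Z_t|<\theta_\ell b$.

Condition 1 is immediate. Condition 2 holds for $\eta<2$ because $B\le e^U$. Suppose $\eta\ge2$. Except with probability $e^{-4U}$, a given skeleton child has $|G\cap Z_t|\le(\theta_\ell-\Delta)b$. In that case $G$ passes it with probability at most
$$2d^2(1-\Delta/\theta_\ell)^c\le2d^2e^{-4U}.$$
So the expected number of children is at most $B(1+2d^2)e^{-4U}\le1$. Finally, a node with $\eta<-1$ is bad with probability at most $Be^{-2b\Delta^2\eta^2}$, which gives condition 3.

Let $\mathcal E$ be the event that covering holds and that each of the $2^{8d}$ sets $G$ has at most $Be^{23U}$ bad nodes. It has probability $1-o(1)$. On $\mathcal E$, if a local maximum on $G$ has time $t<L$, then the parent of $t+1$ is a node by (P), and it is bad by the claim. The modality is therefore at most
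$$(d+1)(1+B^2e^{23U})\le e^{25U}\le K.$$

*Queries.* Define $f_i$ like $f$, allowing only times at most $i$. This gives condition 1 of Lemma 5.2.

Let $x$ be determined by $\xi_1,\dots,\xi_i$, and let $t>i$. The mean of $|x\cap Z_t|$ is $b/8$, and it exceeds $b/4$ with probability at most $e^{-b/32}$. Since $\theta_\ell\ge1/2$, the probability that $x$ passes $t$ is at most
$$e^{-b/32}+2d^2\,2^c\,4^{-c}\le3d^2e^{-rU/4}.$$
Summing over $t$ gives condition 2, and the theorem follows. □

## 7 Lower Bounds on Hypercubes

A subcube can force elements to be present as well as absent, so the hypercube needs different constructions. The first gives the positions along a path disjoint sets of coordinates. The second lets each position draw on nearly all coordinates, which yields the larger exponent.

### 7.1 Injective Functions

**Theorem 7.1** *There is a constant $C$ such that, for $C\log d\le\log K\le d$, the injective functions $\mathcal H\to\mathbb Z$ with at most $K$ local maxima on every subcube have query complexity $2^{\Omega((d\log^2K)^{1/3})}$.*

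**Proof.** Put
$$c=\Bigl\lfloor\frac d{64r}\Bigr\rfloor,\qquad\Gamma=\frac c{8r},\qquad U=\frac{\Gamma^2}{2c},\qquad m_\ell=2\ell\Gamma,$$
where $r\ge2$ is least with $25U\le\ln K$. Then $U=\Theta(d/r^3)=\Theta(\log K)$ and $rU=\Theta((d\log^2K)^{1/3})$. The assumptions of Section 5 hold if $C$ is large.

*Construction.* Let $I_0=\{1,\dots,d\}$. For a position $t$ with parent $u$, independently choose a uniform $c$-subset $R_t\subseteq I_u$ and a uniform $z_t\in\mathcal H$. These are the data $\xi_t$. Put $I_t=I_u\setminus R_t$, so that always $|I_t|\ge d/2$.

A vertex *passes* a position $t$ of depth $\ell$ if it differs from $z_t$ in at most $m_\ell$ coordinates of $R_t$. Define $\tau(x)$ as in Section 6. The *target* $w_t$ agrees with $z_v$ on $R_v$ for every $v$ on the path of $t$, and with $z_{t+1}$ elsewhere, where $z_{L+1}=0$. Put
$$f(x)=\bigl(\tau(x),\,-hd(x,w_{\tau(x)}),\,x\bigr).$$

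By (P), the set $R_{t+1}$ can meet only two of the sets $R_v$ on the path of $t$. Its expected overlap with them is at most $4c^2/d\le\Gamma/2$. Since $\Gamma=16rU$, with probability at least $1-Le^{-\Gamma/6}=1-o(1)$ every such overlap is at most $\Gamma$.

*Bad nodes.* Fix a subcube $F$. Let $a_t$ count the coordinates of $R_t$ that $F$ fixes opposite to $z_t$. Let $s_t$ count the coordinates of $I_t$ that $F$ fixes.

Apply Lemma 5.3 with $h=1$ and $W=B$, starting from the root. The children of a node $u$ of depth $\ell-1$ are its skeleton children $t$ with $a_t\le m_\ell$. The node is bad if some skeleton child has $a_t>m_\ell-\Gamma$. Each $a_t$ has mean $\mu_u=cs_u/(2|I_u|)$, and we set $\eta(u)=(\mu_u-m_\ell)/\Gamma$.

From parent to child, $\mu$ increases by at most $c^2/d\le\Gamma$, whereas the tolerance increases by $2\Gamma$. This gives condition 1. For $\eta\ge2$ the expected number of children is at most $Be^{-8\Gamma^2/c}\le1$, and otherwise it is at most $B$. This gives condition 2. For $\eta<-1$ the node is bad with probability at most $Be^{-2\Gamma^2(\eta+1)^2/c}$, which gives condition 3.

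Let $\mathcal E$ be the event that all overlaps are at most $\Gamma$ and every subcube has at most $Be^{23U}$ bad nodes. It has probability $1-o(1)$.

*Local maxima.* Assume $\mathcal E$, and let $x$ be a local maximum on $F$ of time $t$. Flipping a coordinate towards $w_t$ preserves every test on the path of $t$, and so increases $f$. Hence $x$ agrees with $w_t$ on all free coordinates of $F$. There is thus at most one local maximum of each time.

If $t<L$, the parent of $t+1$ is a node, and it must be bad. Otherwise $x$ would differ from $z_{t+1}$ on $R_{t+1}$ in at most $m_\ell-\Gamma$ fixed coordinates and $\Gamma$ overlap coordinates, where $\ell$ is the depth of $t+1$. Its time would then exceed $t$.

So $F$ has at most $1+B^2e^{23U}\le K$ local maxima. For $F=\mathcal H$ no node is bad, and the only local maximum has time $L$.

*Queries.* Again define $f_i$ by allowing only times at most $i$. Since $m_\ell\le c/4$, a vertex determined by $\xi_1,\dots,\xi_i$ passes a given $t>i$ with probability at most $e^{-c/8}\le e^{-rU}$. Lemma 5.2 applies. □

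Theorems 4.2 and 7.1 together determine when local search is subexponential.

**Corollary 7.2** *The functions on $\mathcal H$ of modality at most $K(d)$ have query complexity $2^{o(d)}$ if and only if $\log K(d)=o(d)$. The same holds for injective functions.* □

### 7.2 A Matching Lower Bound

We now use terms as in Section 6. A term will be a small partial assignment agreeing with a random vector $z$. The difficulty is that a subcube correlated with $z$ is compatible with too many terms. We therefore build terms in short steps, alternating between $z$ and its complement. What a subcube gains in one step it loses in the next.

**Theorem 7.3** *There is a constant $C$ such that, for $C(d\log^2d)^{1/3}\le\log K\le d$, the functions $\mathcal H\to\mathbb Z$ of modality at most $K$ have query complexity $2^{\Theta(\sqrt{d\log K})}$.*

**Proof.** The upper bound is Theorem 4.2. For the lower bound put
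$$\Gamma=\frac d{64r},\qquad c=\frac\Gamma2,\qquad U=\frac{\Gamma^2}{2d},\qquad m_\ell=\ell\Gamma,$$
where $r\ge2$ is least with $25U\le\ln K$. Then $U=\Theta(\log K)$ and $r=\Theta(\sqrt{d/\log K})$. For large $C$, the assumption on $K$ gives
$$U\ge1000\,r\ln d.\tag{1}$$
Further, let
$$k=\Bigl\lfloor\frac U{20\ln d}\Bigr\rfloor,\qquad p=\frac c{4kd},\qquad M_\ell=\bigl\lceil d^2(1-p)^{-m_\ell}\bigr\rceil.$$
For $\ell\le r$ we have $m_\ell\le d/64$. Since also $c/k\le2560\,r\ln d$, it follows from (1) that
$$\ln M_\ell\le3\ln d+\frac c{128k}\le23\,r\ln d\le U/2.\tag{2}$$

*Locks.* Let $u$ be a partial assignment to the coordinates. A *lock of level $\ell$ over $u$* consists of a uniform $z\in\mathcal H$ and a random tree of partial assignments, called *keys*. Write $z^{(j)}$ for $z$ when $j$ is even, and for its complement when $j$ is odd.

The only key of length $0$ is $u$. A key $q$ of length $j<2k$ makes $M_\ell$ independent attempts to produce a key of length $j+1$. An attempt selects each coordinate unassigned in $q$ independently with probability $p$, and extends $q$ by giving the selected coordinates their values in $z^{(j)}$. The attempt is discarded if it selects more than $2pd$ coordinates.

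Keys of length $2k$ are *complete*. They assign at most $4kpd=c$ coordinates beyond $u$. Keys produced by different attempts are treated as distinct objects.

*Construction.* Each position carries a collection of *states*, which are partial assignments. Position $0$ carries the empty assignment. Let $t$ have depth $\ell\ge1$. For every state $u$ at the parent of $t$, choose an independent lock $\Lambda(u,t)$ of level $\ell$ over $u$. These locks are the data $\xi_t$, and their complete keys are the states at $t$.

A *stage* is a pair $(v,q)$ of the following kind. First, $v$ is a state at a position $t<L$. By (P), $v$ equals or descends from a state $u$ at the parent of $t+1$, and assigns at most $2c=\Gamma$ coordinates beyond $u$. Second, $q$ is a key of length $j<2k$ in $\Lambda(u,t+1)$. A vertex $x$ extending both $v$ and $q$ receives the score
$$\bigl(t,\ j,\ -hd(x,z^{(j)})\bigr),$$
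where $z$ is the vector of that lock. A vertex extending a state at $L$ receives the score $(L,0,0)$.

Let $f(x)$ be the largest score of $x$, and $\tau(x)$ its first component. Taking $q=u$ shows that $\tau(x)$ is the last position with a state that $x$ extends. In particular, every vertex has a score.

*Covering.* Fix an incomplete key of a level-$\ell$ lock and a set $Y$ of at most $m_\ell$ coordinates. An attempt avoids $Y$ with probability at least $(1-p)^{m_\ell}$. Given this, it is kept with probability at least $1/2$, by Markov's inequality. So the probability that no kept attempt avoids $Y$ is at most $e^{-d^2/2}$.

The first inequality in (2) gives $r\ln(BM_r^{2k})\le r(U+c)\le d$, so there are only $e^{O(d)}$ possible keys. With probability $1-o(1)$, every incomplete key has, for every such $Y$, a kept attempt avoiding $Y$. This is the *covering event*.

*Bad nodes.* Fix a subcube $F$. Call a partial assignment *compatible* if some vertex of $F$ extends it. Apply Lemma 5.3 with $h=k+1$, taking the compatible states as nodes. A node at an internal position first produces its $B$ locks, each represented by its vector $z$ and its key of length $0$. In each of the next $k$ generations, a compatible key produces its compatible descendants two steps further down. By (2) we may take $W=e^U$.

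Let $u$ be a node at depth $\ell-1$, and let $s_u$ be the number of coordinates fixed by $F$ and unassigned in $u$. Put
$$\eta(u)=(s_u/2-m_\ell)/\Gamma.$$
Call $u$ bad if, for one of its locks, $F$ disagrees with $z$ or with its complement in more than $m_\ell-\Gamma$ of these $s_u$ coordinates.

Condition 1 holds because $s_u$ cannot increase from parent to child. The number of disagreements with $z$ is binomial with parameters $s_u$ and $1/2$. So a node with $\eta<-1$ is bad with probability at most $2Be^{-2\Gamma^2(\eta+1)^2/d}$, which is condition 3.

For condition 2, fix $z$ and a compatible incomplete key of even length. At least $s_u-c$ of the coordinates fixed by $F$ are still unassigned. If discards are ignored, two successive attempts give such a coordinate $i$ the value $z_i$ with probability $p$ and the opposite value with probability $p(1-p)$, independently for different coordinates. Whichever value $F$ prescribes, a conflict has probability at least $p(1-p)$.

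Using $-\ln(1-p)\le p+p^2$, the expected number of compatible keys two steps later is therefore at most
$$M_\ell^2\,e^{-p(s_u-c)+p^2d}\ \le\ \nu:=4d^4\exp\bigl(-2p\Gamma\eta(u)+pc+2p^2d\bigr).$$
Our parameters satisfy
$$2kp\Gamma=U/2,\qquad kpc=U/8,\qquad2kp^2d\le U/16,\qquad k\ln(4d^4)\le U/4.$$
Consequently,
$$B\nu^k\le e^{U(1-\eta(u)/2)}\le e^{Uy(u)}.\tag{3}$$
This bounds the expected number of children of $u$. For an intermediate individual the bound is $\nu^j$ for some $j\le k$, and $\nu^j\le\max\{1,\nu^k\}$. So condition 2 holds, and with probability at least $1-e^{-9d}$ there are at most $e^{24U}$ bad nodes.

We use the lemma a second time when $F$ is a single vertex. Then $s_u\ge d-rc=127d/128$, so every node of depth less than $r$ has excess at least $30r$, and every node has positive excess. Condition 3 is then vacuous, and we may declare all nodes bad. Thus a fixed vertex extends at most $e^{24U}$ states, with probability at least $1-e^{-9d}$.

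Let $\mathcal E$ be the event that covering holds, every subcube has at most $e^{24U}$ bad nodes in the original sense, and every vertex extends at most $e^{24U}$ states. It has probability $1-o(1)$.

*Local maxima.* Assume $\mathcal E$. Let $x$ be a local maximum on $F$ of time $t<L$. Let $(v,q)$ be a stage attaining $f(x)$, with $u$, $j$, $z$ as in its definition, and let $\ell$ be the depth of $t+1$. The state $u$ is compatible, and we claim that it is bad.

The vertex $x$ agrees with $z^{(j)}$ on every coordinate that is free in $F$ and unassigned in both $v$ and $q$. Otherwise a flip would increase its score. Let $Y$ be the set of coordinates unassigned in $q$ on which $x$ differs from $z^{(j)}$. Every member of $Y$ is unassigned in $u$, and is either assigned in $v$ or fixed by $F$ opposite to $z^{(j)}$.

If $u$ is not bad, then $|Y|\le\Gamma+(m_\ell-\Gamma)=m_\ell$. By covering, $x$ extends a key of length $j+1$ in the same lock. If that key is incomplete, $x$ has a score beginning with $(t,j+1)$. If it is complete, $x$ has time greater than $t$. Both contradict the choice of the stage, which proves the claim.

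A bad node accounts for at most $B$ times, and a time for at most $2k(d+1)$ values. So the modality is at most
$$1+2k(d+1)Be^{24U}\le e^{25U}\le K.$$
For $F=\mathcal H$ no node is bad, and all local maxima have time $L$.

*Queries.* Define $f_i$ using only the stages with $t\le i$. This gives condition 1 of Lemma 5.2.

Let $x$ be determined by $\xi_1,\dots,\xi_i$. If $\tau(x)>i$, then $x$ extends a state at some position $t>i$ whose parent position is at most $i$. Fix such a $t$ and condition on $\xi_1,\dots,\xi_i$. This determines the states at the parent that $x$ extends. If there are more than $e^{24U}$ of them, $\mathcal E$ fails.

Otherwise, the locks over these states for position $t$ still have their original distribution. Apply (3) with $F=\{x\}$. As $r\ge2$, the probability that $x$ extends one of their complete keys is at most
$$e^{24U}e^{U(1-15r)}\le e^{-rU}.$$
Summing over $t$ gives condition 2 of Lemma 5.2. Since $rU=\Theta(\sqrt{d\log K})$, the theorem follows. □

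## 8 Conclusions

Subexponential local search does not require local optima to be global. On the cube it suffices that every subcube has subexponentially many locally optimal values, and no larger allowance suffices in the black-box model. The trade-off is exactly $2^{\Theta(\sqrt{d\log K})}$ on $\mathcal J(8d,d)$ for $C\log d\le\log K\le d$, and on the cube for $C(d\log^2d)^{1/3}\le\log K\le d$.

Several cases remain open. For sufficiently large polynomial $K$ on the cube, we place the exponent only between $d^{1/3}$ and $d^{1/2}$, up to logarithmic factors. The matching lower bounds use functions with ties, and Theorem 7.1 is the best we prove for injective functions. Our lower bounds do not cover constant $K$, so in particular they do not apply to CLG-functions or to the games that motivated them.
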